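# Compositions of Brenier maps between absolutely continuous measures and their application to multivariate ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone transport maps are closed under composition on the line, but not in $\mathbb R^d$ for $d\ge2$. We determine exactly what they generate. A map is a finite composition of Brenier maps between absolutely continuous measures if and only if, after removal of a null set, it is a differentiable homeomorphism with positive Jacobian. In that case $2d+62$ factors suffice, and some bi-Lipschitz maps need at least $d$. For maps of class $C^{1,\alpha}$, 64 factors suffice in every dimension $d\ge 2$. As an application we identify all rearrangements of multivariate ranks that successive cyclically monotone transformations of the data can produce.

## 1 Introduction

Since Wilcoxon (1945), rank methods have relied on an elementary fact: a composition of increasing maps is increasing. Because of it, ranks survive any number of monotone changes of scale, and it does not matter through which intermediate distributions one law is transported to another.

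Multivariate ranks replace increasing maps by cyclically monotone ones; see Chernozhukov et al. (2017), Boeckel, Spokoiny and Suvorikova (2018), Hallin et al. (2021) and Deb and Sen (2023). Write $\lambda$ for Lebesgue measure and $\mathcal P_2^{ac}$ for the absolutely continuous probability measures on $\mathbb R^d$ with finite second moment.

**Definition 1.1 (Cyclical monotonicity).** A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is cyclically monotone if
$$\sum_{i=1}^n\langle y_i,x_i-x_{i+1}\rangle\ge0,\qquad x_{n+1}=x_1,\tag{1.1}$$
for all $(x_1,y_1),\dots,(x_n,y_n)\in\Gamma$.

For $\mu,\nu\in\mathcal P_2^{ac}$ there is a $\mu$-a.e. unique map $S$ with cyclically monotone graph and $S\#\mu=\nu$. It is the gradient of a convex function, and we call it the *Brenier map*. When $\nu$ has compact convex support, it is the $\nu$-Brenier distribution function of Boeckel, Spokoiny and Suvorikova (2018). Their Appendix A.2 shows by an example that cyclical monotonicity is lost under composition when $d>1$. This raises the question studied here: which maps are compositions of Brenier maps within $\mathcal P_2^{ac}$, and how many factors do they need?

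The linear case is classical. Ballantine (1968) proved that every matrix with positive determinant is a product of five symmetric positive definite matrices. Abdelgalil and Georgiou (2024) studied such products as the holonomy of optimal transport between Gaussian measures. On closed connected Riemannian manifolds they then proved that compositions of optimal maps are dense in the identity component of the diffeomorphism group, and asked about exact factorisations and uniform bounds on their length (Abdelgalil and Georgiou, 2026a). The closest earlier result is Abdelgalil and Georgiou (2026b): every diffeomorphism in that component is a finite composition of optimal maps. Compositions of convex gradients are also used as generative models (Huang et al., 2021).

We give a necessary and sufficient condition in $\mathcal P_2^{ac}$, with no smoothness assumed of the map or the measures. Theorem 2.1 says that composition preserves three local properties, each up to a null set: continuity in both directions, differentiability and orientation. There is no other constraint. The number of factors is bounded linearly in $d$, and Theorem 2.2 shows that linear growth is unavoidable. Theorem 2.3 shows that a Hölder continuous derivative restores a dimension-free bound of Ballantine's kind. Our factors are in general discontinuous, so these results do not address factorisation into smooth maps.

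Section 2 states the theorems and Section 3 applies them to ranks. The proofs are in Appendix A, and the quoted results are in Appendix B. Throughout, $d\ge2$.

## 2 Compositions of Brenier maps

Let $\mu,\nu\in\mathcal P_2^{ac}$ and let $T$ be a Borel map with $T\#\mu=\nu$.

**Definition 2.1 (Brenier factorisation).** A Brenier factorisation of $T$ of length $k$ is a sequence $\mu=\mu_0,\mu_1,\dots,\mu_k=\nu$ in $\mathcal P_2^{ac}$ such that
$$T=S_k\circ\dots\circ S_1\qquad\mu\text{-a.e.},$$
where $S_i$ is the Brenier map from $\mu_{i-1}$ to $\mu_i$.

**Definition 2.2 (Almost diffeomorphism).** The map $T$ is an almost diffeomorphism if there is a Borel set $E$ with $\mu(E)=1$ such that

1. $T:E\to T(E)$ is a homeomorphism;
2. for each $x\in E$ there is a matrix $A_x$ with $\det A_x>0$ and
$$T(x')=T(x)+A_x(x'-x)+o(|x'-x|)\qquad\text{as }x'\to x,\ x'\in E.$$

Maps satisfying the first condition are called finitary isomorphisms in ergodic theory (Keane and Smorodinsky, 1979).

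Orientation-preserving $C^1$ diffeomorphisms and bi-Lipschitz homeomorphisms are almost diffeomorphisms. So is a map that cuts a cube into subcubes and permutes them by translations. A reflection is not. Neither is the map that exchanges two disjoint translates of a nowhere dense compact set of positive measure in the cube and fixes the remaining points. Its approximate derivative is the identity a.e., but it is continuous on no set of full measure.

**Theorem 2.1 (Characterisation).** *The following are equivalent.*

1. *$T$ has a Brenier factorisation of finite length.*
2. *$T$ is an almost diffeomorphism.*
3. *$T$ has a Brenier factorisation of length $2d+62$.*

**Theorem 2.2 (Lower bound).** *Let $\mu$ be uniform on $[0,1]^d$. There is a map $T$ with $\operatorname{Lip}(T-\mathrm{id})\le\frac12$, hence an almost diffeomorphism, that has no Brenier factorisation of length less than $d$.*

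**Theorem 2.3 (Dimension-free bound).** *Suppose that, on an open set of full $\mu$-measure, $T$ is injective, locally $C^{1,\alpha}$ for some $\alpha\in(0,1]$, and has positive Jacobian. Then $T$ has a Brenier factorisation of length $64$.*

Thus the worst-case length lies between $d$ and $2d+62$. We do not determine it more precisely, and the constants 62 and 64 are not optimised.

The difficulty in Theorem 2.1 is that the hypothesis is pointwise, whereas (1.1) constrains all points at once. The proof has three parts. First, a fixed-point argument factorises $T$ exactly on a compact set of positive measure near almost every point. Second, a countable set of isolated points can be rearranged with a bounded number of factors, and with slack in (1.1). Third, we pack what remains with balls and shrink them until they fit within this slack, so that the construction can be repeated inside each ball. All the repetitions use the same factors.

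## 3 Application to multivariate ranks

Fix a reference measure $\nu\in\mathcal P_2^{ac}$ with compact convex support, and let $F_\mu$ be the Brenier map from $\mu$ to $\nu$. The population rank of $X\sim\mu$ is $F_\mu(X)$.

Suppose $X$ undergoes successive Brenier transformations $S_1,\dots,S_k$ within $\mathcal P_2^{ac}$, ending with law $\mu_k$. Its new rank is $\pi(F_\mu(X))$, where
$$\pi=F_{\mu_k}\circ S_k\circ\dots\circ S_1\circ F_\mu^{-1}$$
preserves $\nu$. Let $\mathcal H_\nu$ be the set of all such $\pi$, up to null sets. This is the holonomy group of closed geodesic polygons based at $\nu$ in $\mathcal P_2^{ac}$. On the line it is trivial.

**Corollary 3.1 (Rearrangements of ranks).** *For every $\mu$, the group $\mathcal H_\nu$ consists exactly of the $\nu$-preserving almost diffeomorphisms. Each of them is produced by $2d+62$ transformations.*

In particular, the invariance of univariate population ranks has no multivariate counterpart.

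**Corollary 3.2 (No invariant statistics).** *Let $R_1,\dots,R_n$ be independent with law $\nu$, and let $t$ be a Borel function. If $t(\pi R_1,\dots,\pi R_n)=t(R_1,\dots,R_n)$ a.s. for each $\pi\in\mathcal H_\nu$, then $t(R_1,\dots,R_n)$ is a.s. constant.*

## Appendix A: Proofs

Balls are open, $\mathbb B$ is the unit ball, and $2U$ is the ball concentric with $U$ of twice its radius. A *homothety* is a map $x\mapsto b+tx$ with ratio $t>0$. A set stays cyclically monotone if its two coordinates are exchanged, or if a homothety is applied to either coordinate.

### A.1 Necessity in Theorem 2.1

Let $\nabla\phi$ be a Brenier map between measures in $\mathcal P_2^{ac}$. By Lemmas B.1 and B.2, at almost every $x$ the map $\nabla\phi$ has a first-order expansion with a positive definite matrix, and the conjugate $\phi^*$ is differentiable at $\nabla\phi(x)$. On the set of these points $\nabla\phi$ is continuous and has the continuous inverse $\nabla\phi^*$. So it is an almost diffeomorphism.

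A composition of almost diffeomorphisms is again one: intersect the sets of full measure and use the chain rule. This proves 1 ⇒ 2. Since 3 ⇒ 1 is trivial, it remains to prove 2 ⇒ 3.

### A.2 Cyclical monotonicity with slack

**Definition A.1.** A *configuration* is a bounded set $X=K\sqcup J\subset\mathbb R^d$, where $K$ is compact and every point of $J$ is isolated in $X$. We call $K$ the *core* and the points of $J$ the *atoms*.

A *link* is a bijection $S$ between configurations that maps core onto core in a bi-Lipschitz way and has the following property. There are *thresholds* $\varepsilon_j>0$, $j\in J$, such that replacing each point $(j,Sj)$ of the graph of $S$ by an arbitrary cyclically monotone subset of $B(j,\varepsilon_j)\times B(Sj,\varepsilon_j)$ always gives a cyclically monotone set.

A *$k$-chain* is a composition of $k$ links.

The inverse of a link is a link, and so is a link preceded or followed by a homothety. Hence the intermediate configurations of a chain can be placed in any prescribed ball.

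**Lemma A.1 (Criterion for links).** *Let $X=K\sqcup J$ be a configuration and $\phi:\mathbb R^d\to\mathbb R$ convex. Let $S$ be bounded on $X$ and bi-Lipschitz on $K$, with $Sx\in\partial\phi(x)$. Suppose that for each $j\in J$*
$$m_j:=\inf_{x\in X\setminus\{j\}}\big[\phi(x)-\phi(j)-\langle Sj,x-j\rangle\big]>0.$$
*Then $S:X\to S(X)$ is a link. The condition on $m_j$ holds whenever $\phi$ is strictly convex.*

*Proof.* The last assertion follows from compactness of the closure of $X\setminus\{j\}$, which does not contain $j$. For $x\ne j$ we have $\langle Sx-Sj,x-j\rangle\ge m_j$. Thus $S$ is injective and $Sj$ is isolated in $S(X)$.

Let $R-1$ bound the norms of the points of $X\cup S(X)$, and put $\varepsilon_j=\min(1,m_j/4R)$. Consider a cycle in the modified graph. If it lies in one replacement set, (1.1) holds. Otherwise, consider each maximal run $(x_1,y_1),\dots,(x_l,y_l)$ of consecutive points from the set replacing some $(j,Sj)$, and let $x_{l+1}$ belong to the next point of the cycle. Applying (1.1) to the run alone gives
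$$\sum_{i=1}^l\langle y_i,x_i-x_{i+1}\rangle\ge\langle y_l,x_1-x_{l+1}\rangle .$$
So replacing the run by the single pair $(x_1,y_l)$ does not increase the sum in (1.1). Replacing this pair by $(j,Sj)$ changes the sum by at most $4R\varepsilon_j\le m_j$.

After all runs are replaced, we have a cycle in the graph of $S$. Its sum equals
$$\sum_i\big[\phi(x_{i+1})-\phi(x_i)-\langle Sx_i,x_{i+1}-x_i\rangle\big].$$
All terms are nonnegative, and a run at $j$ contributes at least $m_j$. Hence the original sum was nonnegative. ∎

In particular the identity is a link, so a chain can always be lengthened.

**Lemma A.2 (Contraction of balls).** *For a ball $U=B(c,r)$ and $t\in(0,1]$, put*
$$h_U(x)=c+t(x-c),\qquad b_U(x)=\tfrac{1-t}2\,(r^2-|x-c|^2)_+ .$$
*For any family of disjoint balls, each with its own ratio, $\frac12|x|^2+\sum_Ub_U$ is strictly convex. It has the subgradient $h_U(x)$ at $x\in U$, and the subgradient $x$ outside the balls.*

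*Proof.* The function is the maximum of $\frac12|x|^2$ and the strictly convex quadratics $\frac12|x|^2+\frac{1-t}2(r^2-|x-c|^2)$. On $U$ the maximum is attained by the quadratic belonging to $U$, whose gradient is $h_U$. Elsewhere it is attained by $\frac12|x|^2$. ∎

For balls of bounded radii, this map is therefore a link on every configuration whose core lies in one of the balls or outside all of them.

### A.3 Rearranging atoms

The next lemma is where $d\ge2$ is needed. It uses the interleaving of digits, an idea going back to Cantor and related to the inner functions of Kolmogorov (1957).

**Lemma A.3.** *Every bijection between configurations with empty cores is a $6$-chain.*

*Proof.* Let $\beta_n(t)$ be the binary digits of $1/(1+e^{-t})$, in the expansion that does not end in ones. The functions
$$\sigma_i(t)=\sum_{n\ge1}\beta_n(t)\,3^{-d(n-1)-i},\qquad i=1,\dots,d,$$
are bounded and strictly increasing. So $\sigma(x)=(\sigma_1(x_1),\dots,\sigma_d(x_d))$ is a subgradient of a strictly convex function, and it is a link on the source configuration $X$.

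Let $e=(1,\dots,1)/\sqrt d$. The range of $\sigma$ lies in the compact set obtained by allowing all digit sequences. On that set $\langle\cdot,e\rangle$ is injective, hence a homeomorphism onto its image. Thus $s(x)=\langle\sigma(x),e\rangle$ is injective, and every point of $s(X)$ is isolated.

Define $\sigma'$, $e'$ and $s'$ in the same way in a rotated coordinate system with $e'\perp e$. If the given bijection sends $x$ to $y$, use the stages
$$x,\quad\sigma(x),\quad s(x)e,\quad s(x)e+s'(y)e',\quad s'(y)e',\quad\sigma'(y),\quad y.$$
Each of the four middle steps is an orthogonal projection onto a line, or the inverse of one. For the line $\mathbb Re$, Lemma A.1 applies with $\phi=\frac12\langle\cdot,e\rangle^2$ and $m_j=\frac12\inf_{x\ne j}(s(x)-s(j))^2>0$. The same holds for $\mathbb Re'$. ∎

**Lemma A.4 (Moving atoms around a core).** *There is $\eta=\eta(d)>0$ with the following property. Let $S$ be a bijection between two configurations with the same core $K$. If $S$ fixes $K$ pointwise and $|Sx-x|\le\eta\operatorname{dist}(x,K)$ for every atom $x$, then $S$ is a $26$-chain.*

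*Proof.* For $K=\emptyset$ the distance is infinite and Lemma A.3 applies. Assume $K\neq\emptyset$ and write $\rho=\operatorname{dist}(\cdot,K)$.

**Step 1: moves inside small balls.** Let $K\sqcup Y$ be any configuration. Choose thresholds $\varepsilon_q\le1$, $q\in Y$, for its identity link, so small that the balls $B(q,\varepsilon_q)$ are disjoint and miss $K$. We claim that a bijection of configurations with core $K$ is a $6$-chain if it fixes $K$ and each atom lies in one of these balls together with its image.

Apply Lemma A.3 in each ball, keep the intermediate configurations inside that ball, and fix $K$ at every stage. Decrease the thresholds of these inner links so that all replacement sets stay in $B(q,\varepsilon_q)\times B(q,\varepsilon_q)$. Each modified inner graph is then an admissible replacement for $(q,q)$. So each of the six combined maps is a link.

**Step 2: a tessellation.** Put $\Lambda=40\sqrt d$ and define the set of sites
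$$\mathcal N=\bigcup_{n\in\mathbb Z}\{a\in2^n\mathbb Z^d:\ 0<\rho(a)\le\Lambda2^n\}.$$
For $x\notin K$, let $s$ be the power of two with $\Lambda s\le\rho(x)<2\Lambda s$. On $D=B(x,\Lambda s/2)$ we have $\Lambda s/2<\rho<5\Lambda s/2$, and so
$$4s\mathbb Z^d\cap D\subset\mathcal N\cap D\subset s\mathbb Z^d.\tag{A.1}$$
Thus some site is within $\rho(x)/20$ of $x$, and the balls $B(a,\rho(a)/4\Lambda)$, $a\in\mathcal N$, are disjoint.

Let $C_a$ be the set of points for which $a$ is a nearest point of the closed set $K\cup\mathcal N$. These cells form a locally finite cover of $\mathbb R^d\setminus K$ by convex polytopes, and $|x-a|\le\rho(a)/19$ on $C_a$.

Suppose $x\in C_a$, $y\in C_{a'}$ and $|x-y|\le\rho(x)/100$. Then $a$, $a'$ and the sites that determine the facets of their cells all lie in $B(x,\rho(x)/4)\subset D$. By (A.1), the pair $\big((C_a-a)/s,(C_{a'}-a)/s\big)$ belongs to a finite list depending only on $d$. The disjoint pairs in this list have a positive minimal distance. Hence, for a suitable $\eta=\eta(d)>0$,
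$$x\in C_a,\quad y\in C_{a'},\quad|x-y|\le\eta\rho(x)\quad\Longrightarrow\quad C_a\cap C_{a'}\ne\emptyset.\tag{A.2}$$

**Step 3: moves inside cells.** We claim that a bijection of configurations fixing the core $K$ is a $10$-chain if each atom $x_j$ lies in some cell $C_{a_j}$ together with its image.

The map that fixes $K$ and sends $x_j$ to $a_j+(x_j-a_j)/\Lambda$ is a subgradient of the strictly convex function
$$\frac{|x|^2}{2\Lambda}+\Big(1-\frac1\Lambda\Big)\max_{a\in K\cup\mathcal N}\Big(\langle a,x\rangle-\frac{|a|^2}2\Big).$$
It is therefore a link, and it sends $x_j$ into $B(a_j,\rho(a_j)/4\Lambda)$. A second link, from Lemma A.2, contracts these balls into the balls of Step 1 for $Y=\{a_j\}$. Apply two such links to the image configuration as well, and join the results by Step 1. This takes $2+6+2$ links.

**Step 4: conclusion.** Enumerate the atoms as $x_j$, and choose cells $C_{a_j}\ni x_j$ and $C_{a_j'}\ni Sx_j$. By (A.2) we can choose $q_j\in C_{a_j}\cap C_{a_j'}$ depending only on the pair $(a_j,a_j')$. By local finiteness, the set of these points forms a configuration together with $K$. Take its balls from Step 1.

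In the ball around $q_j$, choose $x_j'\in C_{a_j}$ and $y_j'\in C_{a_j'}$ at a common distance from $q_j$ that is positive, less than $1/j$, and strictly decreasing in $j$. Then $K\sqcup\{x_j'\}$ and $K\sqcup\{y_j'\}$ are configurations. The moves $x_j\mapsto x_j'\mapsto y_j'\mapsto Sx_j$ take $10+6+10$ links. ∎

### A.4 Exact factorisation on a large set

The next statement is of Lusin type, in the spirit of Alberti (1991). Let $Q=[0,1]^d$.

**Lemma A.5.** *There is a matrix $L$ with $\det L>0$ such that for every $\varepsilon>0$ there is $\delta>0$ with the following property. If $f:Q\to\mathbb R^d$ and $\operatorname{Lip}(f-\mathrm{id})\le\delta$, then there is $g:\mathbb R^d\to\mathbb R^d$ such that*

- *$\operatorname{Lip}(g-\mathrm{id})\le\varepsilon$ and $\lambda\{x\in Q:g(x)\ne f(x)\}\le\frac14$;*
- *$Lg$ is a composition of $2d$ bi-Lipschitz gradients of convex functions on $\mathbb R^d$.*

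*Proof.* Put $k=2d$ and fix $p=d+1$. We work on the torus $\mathbb R^d/2\mathbb Z^d$. Extend $f-\mathrm{id}$ to it by even reflection, and let $v$ be the extension minus its mean. Let $W$ be the space of mean-zero $W^{1,p}$ vector fields, with norm $\|Dw\|_p$. Constants $C$ depend only on $d$.

**Step 1: a linear problem.** Let $A_1=I$ and $A_i=I+a_ia_i^\top$ for $2\le i\le k$, where $a_i=(1,i,\dots,i^{d-1})^\top$. For $\xi\ne0$, at most $d-1$ of the numbers $\langle a_i,\xi\rangle$ vanish, and any $d$ of the $a_i$ are independent. So the vectors $A_i\xi$ span $\mathbb R^d$, and $G(\xi)=\sum_i(A_i\xi)(A_i\xi)^\top$ is invertible.

By Mikhlin's theorem, the multipliers $-\mathrm i(A_i\xi)^\top G(\xi)^{-1}$ define bounded operators $R_i:W\to W^{2,p}$ with
$$\sum_iA_i\nabla R_iw=w.\tag{A.3}$$
Likewise $\Pi=\Delta^{-1}\operatorname{div}$ is bounded from $W^{1,p}$ to $W^{2,p}$, and
$$\|D(\omega-\nabla\Pi\omega)\|_p\le C\|D\omega-D\omega^\top\|_p.\tag{A.4}$$

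**Step 2: perturbation.** For small $\beta>0$, let $\mathcal K$ be the set of tuples $u=(u_1,\dots,u_k)$ of periodic mean-zero functions with $\operatorname{Lip}(\nabla u_i)\le\beta$. It is convex and compact in $C^0$, and the $C^0$ and $C^1$ topologies agree on it. For $u\in\mathcal K$ put
$$g_0=\mathrm{id},\qquad g_i=(\mathrm{id}+A_i\nabla u_i)\circ g_{i-1}.$$
The maps $g_i^{\pm1}-\mathrm{id}$ are periodic and $C\beta$-Lipschitz. Define
$$U_iw=\Pi\big[(\nabla R_iw)\circ g_{i-1}^{-1}\big],\qquad\mathcal L_uw=\sum_iA_i(\nabla U_iw)\circ g_{i-1}-\text{its mean}.$$
Since $D^2R_iw$ is symmetric, the field $\omega=(\nabla R_iw)\circ g_{i-1}^{-1}$ satisfies $\|D\omega-D\omega^\top\|_p\le C\beta\|Dw\|_p$. Now (A.3) and (A.4) give $\|\mathcal L_u-\mathrm{Id}\|\le C\beta\le\frac12$ on $W$. Set $w_u=\mathcal L_u^{-1}v$ and $\tilde u_i=U_iw_u$. Then
$$\sum_iA_i(\nabla\tilde u_i)\circ g_{i-1}=v+\text{const},\qquad\|D^2\tilde u_i\|_p\le C\delta.\tag{A.5}$$

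The map $u\mapsto\tilde u$ is continuous into $C^1$. Indeed, if $u^n\to u$, then $(g_i^n)^{\pm1}\to g_i^{\pm1}$ uniformly. As $p>d$, a bounded sequence in $W^{1,p}$ converges weakly exactly when it converges uniformly. This convergence is preserved by bounded linear operators and by composition with $(g_i^n)^{\pm1}$. Every weak limit point $w$ of $w_{u^n}$ therefore solves $\mathcal L_uw=v$. So $w_{u^n}\to w_u$ weakly, and $\tilde u^n\to\tilde u$ in $C^1$.

**Step 3: truncation.** We use a variant of the regularisation of Lasry and Lions (1986). For a continuous periodic $h$, let $h_-$ be the largest function below $h$ such that $h_-+\frac\beta2|x|^2$ is convex. Let $\Theta h$ be the smallest function above $h_-$ such that $\Theta h-\frac\beta2|x|^2$ is concave. Both are periodic. The operator $\Theta$ is monotone and commutes with adding constants, so it is continuous in $C^0$.

The function $\frac\beta2|x|^2-\Theta h$ is the convex envelope of $H=\frac\beta2|x|^2-h_-$. We have $H(x+z)+H(x-z)-2H(x)\le2\beta|z|^2$, and the envelope inherits this inequality by translating convex combinations. Hence $\operatorname{Lip}(\nabla\Theta h)\le\beta$.

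Suppose that at a point $x$
$$|h(x')-h(x)-\langle\nabla h(x),x'-x\rangle|\le\tfrac\beta2|x'-x|^2\quad\text{for all }x'.\tag{A.6}$$
Then $\Theta h$ lies between the same two paraboloids, so $\nabla\Theta h(x)=\nabla h(x)$. For $h\in W^{2,p}$, Morrey's inequality gives (A.6) wherever the maximal function of $|D^2h|^p$ is at most $(\beta/C)^p$. By the maximal inequality, on the torus,
$$\lambda\{\nabla\Theta h\ne\nabla h\}\le C\beta^{-p}\|D^2h\|_p^p.\tag{A.7}$$

**Step 4: a fixed point.** Schauder's theorem gives $u\in\mathcal K$ such that each $u_i$ equals $\Theta\tilde u_i$ minus its mean. By (A.5) and (A.7), outside a set of measure $C(\delta/\beta)^p$ in $Q$,
$$g_k(x)=x+\sum_iA_i\nabla u_i(g_{i-1}x)=x+\sum_iA_i\nabla\tilde u_i(g_{i-1}x)=f(x)+c$$
for a constant vector $c$. Take $g=g_k-c$. The first assertion follows by choosing $\beta$ small, and then $\delta$.

Finally, put $L_0=I$, $L_i=L_{i-1}^{-\top}A_i^{-1}$ and $L=L_k$. The map $L_i\circ(\mathrm{id}+A_i\nabla u_i)\circ L_{i-1}^{-1}$ is the gradient of
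$$z\mapsto\tfrac12\langle A_i^{-1}x,x\rangle+u_i(x),\qquad x=L_{i-1}^{-1}z,$$
which is uniformly convex for small $\beta$. These $k$ gradients compose to $Lg_k$, and the constant can be absorbed in the last one. ∎

**Lemma A.6.** *Fix $\alpha\in(0,1]$. If in Lemma A.5 we also require that $f\in C^{1,\alpha}(Q)$ with $[Df]_\alpha\le\delta$, then the conclusion holds with two gradients in place of $2d$, and with $L=\operatorname{diag}(1,\dots,d)$.*

*Proof.* A matrix $H$ near $L$ can be written as $P^{-1}\Sigma P$, where $\Sigma$ is diagonal and positive, $P$ and $\Sigma$ depend smoothly on $H$, and $P=I$ at $H=L$. With $S(H)=P^\top P$, both $S(H)$ and $S(H)H$ are symmetric positive definite.

Let $F=Lf$. For a dyadic cube $R\subset Q$, write $x_R$ for its centre, $\hat R$ for its parent, and $F_R$ for the first-order Taylor polynomial of $F$ at $x_R$. Define quadratic polynomials $\psi_R,\phi_R$ by
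$$D^2\psi_R=S(DF(x_R)),\qquad\nabla\phi_R=\nabla\psi_R\circ F_R.$$
For $R\ne Q$, normalise them so that $\psi_R-\psi_{\hat R}$ vanishes with its gradient at $F(x_R)$, and $\phi_R-\phi_{\hat R}$ vanishes at $x_R$. If $R$ has side $r=2^{-n}$, the derivatives of order $j\le2$ of these two differences are $O(\delta r^{2+\alpha-j})$ within distance $O(r)$ of $F(x_R)$ and $x_R$, respectively.

Let $\gamma_n=\gamma2^{-n\alpha/4}$, with $\gamma$ chosen so that $d\sum_n\gamma_n\le\frac14$. Let $R^-$ be the closed cube concentric with $R$ of side $(1-\gamma_n)r$. Within one generation, the sets $R^-$ are at least $\gamma_nr$ apart and the sets $F(R^-)$ are at least $\gamma_nr/2$ apart. Choose cutoffs $\chi_R$ and $\chi_R'$ equal to one near $R^-$ and $F(R^-)$, supported within $\gamma_nr/8$ of these sets, with derivatives of order $j$ bounded by $C(\gamma_nr)^{-j}$. Put
$$\phi=\phi_Q+\sum_{R\ne Q}\chi_R(\phi_R-\phi_{\hat R}),\qquad\psi=\psi_Q+\sum_{R\ne Q}\chi_R'(\psi_R-\psi_{\hat R}).$$
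Generation $n$ contributes $O(\delta2^{-n\alpha/2})$ in $C^2$. So $D^2\phi=L+O(\delta)$ and $D^2\psi=I+O(\delta)$ everywhere.

The points lying in some $R^-$ in every generation have measure at least $\frac34$. At such a point the sums telescope, and
$$\nabla\phi(x)=\lim_R\nabla\psi_R(F_R(x))=\lim_R\nabla\psi_R(F(x))=\nabla\psi(F(x)).$$
Take $Lg=\nabla\psi^*\circ\nabla\phi$. ∎

### A.5 Sufficiency in Theorem 2.1 and proof of Theorem 2.3

Put $k=2d$ for Theorem 2.1 and $k=2$ for Theorem 2.3. In the second case $E$ is the given open set.

The map $x\mapsto x/\sqrt{1+|x|^2}$ is a smooth diffeomorphism onto $\mathbb B$, and both it and its inverse are gradients of convex functions. At the cost of two factors we may therefore assume that $E$ and $E'=T(E)$ lie in $\mathbb B$. We must then find $k+60$ factors.

**Lemma A.7 (Local factorisation).** *The maps $T:E\to E'$ and $T^{-1}$ preserve Lebesgue null sets. Moreover, there is a Borel function $\theta:E\to(0,1]$ with the following property. For $\lambda$-a.e. $a\in E$ and every sufficiently small ball $U=B(a,r)$, there are a compact set $K_U\subset E\cap U$ and a ball $U^\circ$ with centre $Ta$ and radius $O(r)$ such that*

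1. *$T(K_U)\subset U^\circ$ and $E'\cap2U^\circ\subset T(E\cap U)$;*
2. *$\lambda(K_U)\ge\int_{E\cap U}\theta\,d\lambda$;*
3. *$T$ is a $(k+31)$-chain on every configuration in $E\cap U$ with core $K_U$.*

*Proof.* Take $L$ from Lemma A.5 or A.6. Choose $\varepsilon\le\frac12$ with $4\varepsilon\|L\|\|L^{-1}\|\le\eta$, and a corresponding $\delta\le\varepsilon$. For a rational matrix $M$ with $\det M>0$ and an integer $n\ge1$, consider the points $x\in E$ such that
$$|M^{-1}(Tx'-Tx)-(x'-x)|\le\tfrac\delta2|x'-x|\qquad\text{for all }x'\in E\cap B(x,1/n).\tag{A.8}$$
These sets are relatively closed in $E$ and cover it. Make them disjoint. On each resulting piece $T$ is locally bi-Lipschitz, which proves the first assertion.

Let $a$ be a density point of its piece $E_*$, with parameters $M,n$, and put $c=2\max(\|M\|,\|M^{-1}\|)$. For the pairs in (A.8), the ratio $|Tx'-Tx|/|x'-x|$ lies in $[1/c,c]$. Let $U^\circ=B(Ta,r/2c)$, and let $Q_0$ be the cube with centre $a$ and diameter $r/2c^2$. For small $r$ we have $T(E\cap Q_0)\subset U^\circ$. Since $T^{-1}$ is continuous, we also have $E'\cap2U^\circ\subset T(E\cap U)$. On $E_*$ define $\theta=\lambda(Q_0)/4\lambda(U)$, which does not depend on $a$ or $r$.

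For Theorem 2.1, use Kirszbraun's theorem to extend $M^{-1}T$ from $E_*\cap Q_0$ to a map $f$ on $Q_0$ with $\operatorname{Lip}(f-\mathrm{id})\le\delta$. For Theorem 2.3, take $f=M^{-1}T$; after rescaling $Q_0$ to $Q$, it satisfies the hypotheses of Lemma A.6 for small $r$. In both cases we obtain a map $g$, which we scale back.

For small $r$ we have $\lambda(U\setminus E_*)<\lambda(Q_0)/4$. So there is a compact set $K_U\subset E_*\cap Q_0$ on which $g=M^{-1}T$, with $\lambda(K_U)\ge\lambda(Q_0)/2$. Assertions 1 and 2 follow.

For $x\in E\cap U$, comparison with a nearest point of $K_U$ gives
$$|M^{-1}Tx-g(x)|\le2\varepsilon\operatorname{dist}(x,K_U)\le4\varepsilon\operatorname{dist}(g(x),g(K_U)).$$
As $T$ is a homeomorphism, it carries configurations in $E\cap U$ to configurations. Now use the stages
$$x\ \mapsto\ Lg(x)\ \mapsto\ LM^{-1}Tx\ \mapsto\ Tx.$$
The first is a $k$-chain by Lemma A.1. The second is a $26$-chain by Lemma A.4. The third is a $5$-chain by Lemmas B.3 and A.1. ∎

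**Lemma A.8 (Nesting).** *Suppose each vertex $v$ of a countable rooted tree carries an $N$-chain $X_0^v\to\dots\to X_N^v$ of configurations in $\mathbb B$, whose atoms are indexed by the children of $v$. Write $z_i^v:X_0^v\to X_i^v$ for its stages. For a child $w$, let $z_i(w)\in X_i^v$ be its atom and $\varepsilon_w$ the smallest of its $N$ thresholds.*

*For $0\le i\le N$, let $h_i^w$ be a homothety of ratio at most $\min(\frac12,\frac14\varepsilon_w)$ that sends some point of $\mathbb B$ to $z_i(w)$. For $x$ in the core of $X_0^v$, put*
$$Z_i(v,x)=h_i^{v_1}\circ\dots\circ h_i^{v_n}(z_i^v(x)),$$
*where $v_1,\dots,v_n=v$ is the path from the root, excluding the root. Then for each $i\geq 1$ the set of all pairs $(Z_{i-1}(v,x),Z_i(v,x))$ is bounded and cyclically monotone.*

*Proof.* The homothety $h_i^w$ maps $B(0,3)$ into $B(0,3)\cap B(z_i(w),\varepsilon_w)$. Since (1.1) involves finitely many points, we may cut the tree at a finite depth.

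Working towards the root, let $\Gamma_v$ be the graph of the $i$th link of $v$ on its core, together with the sets $(h_{i-1}^w\times h_i^w)(\Gamma_w)$ for its remaining children. By induction and the definition of a link, $\Gamma_v$ is a cyclically monotone subset of $B(0,3)\times B(0,3)$. At the root this is the claim. ∎

We now construct the factorisation.

**Step 1: alternating families of balls.** We build families $\mathcal V_0,\mathcal U_1,\mathcal V_1,\mathcal U_2,\dots$, in which each ball has a parent in the preceding family. The balls $U$ lie in the source space and the balls $V$ in the target space. They have centres $c_U,c_V$ and compact cores $K_U\subset U$, $K_V\subset V$. Start with $\mathcal V_0=\{\mathbb B\}$ and an empty core.

Let $V\in\mathcal V_{n-1}$. The set $O=E\cap T^{-1}(V\setminus K_V)$ is relatively open in $E$. By Vitali's theorem, cover almost all of $O$ by disjoint balls $U$ from Lemma A.7, centred in $O$ and so small that

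- $E\cap2U\subset O$ and $\overline{U^\circ}\subset V\setminus K_V$;
- $\overline U$ lies in the parent of $V$ and misses its core (for $n=1$, require $\overline U\subset\mathbb B$);
- for all $y\in T(E\cap U)$,
$$|y-Tc_U|\le\eta\operatorname{dist}(y,K_V).\tag{A.9}$$

These are the children of $V$.

One child of such a ball $U$ is $U^\circ$, with core $T(K_U)$. Its other children have empty cores. They are disjoint balls $V'$, centred in $T(E\cap U)\setminus\overline{U^\circ}$ and covering almost all of this set, such that
$$V'\cap U^\circ=\emptyset,\qquad E'\cap2V'\subset T(E\cap U),\qquad\overline{V'}\subset V\setminus K_V.$$
They exist because $T(E\cap U)$ is relatively open in $E'$.

The balls of each family are pairwise disjoint. Indeed, if two balls meet, the double of the larger contains the centre of the smaller. The conditions on doubles exclude this when their parents are disjoint.

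Put $E_n=E\cap\bigcup_{U\in\mathcal U_n}U$. Up to null sets, $E_1=E$ and $E_{n+1}=E_n\setminus\bigcup_{U\in\mathcal U_n}K_U$. Lemma A.7 gives
$$\lambda(E_n)-\lambda(E_{n+1})\ge\int_{E_n}\theta\,d\lambda .$$
The left side tends to zero and $\theta>0$, so $\lambda(\bigcap_nE_n)=0$. Thus the disjoint cores $K_U$ cover almost all of $E$.

**Step 2: three intermediate maps.** Ratios $t_U,t_V\in(0,\frac12]$ will be chosen in Step 4. Let $h_U$ and $h_V$ be the homotheties with these ratios that fix $c_U$ and $c_V$; for the root of $\mathcal V_0$ use the identity. Let $\tilde h_U$ be the homothety of ratio $t_U$ that fixes $Tc_U$.

For $x\in K_{U_n}$ with $U_n\in\mathcal U_n$, let $U_1,V_1,\dots,U_n$ be the line of descent and put $V_n=U_n^\circ$. Define
$$\begin{aligned}P_1(x)&=h_{U_1}\circ\dots\circ h_{U_n}(x),\\P_2(x)&=\tilde h_{U_1}\circ h_{V_1}\circ\dots\circ\tilde h_{U_n}\circ h_{V_n}(Tx),\\P_3(x)&=h_{V_1}\circ\dots\circ h_{V_n}(Tx).\end{aligned}$$

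For any choice of ratios, the pairs $(x,P_1(x))$ form a cyclically monotone set. To see this, let $\tau_U$ be the product of the ratios of the strict ancestors of $U$ in the source space, and put
$$\phi_0=\tfrac12|x|^2,\qquad\phi_n=\phi_{n-1}+\sum_{U\in\mathcal U_n}\tau_Ub_U.$$
By induction, $\phi_n$ is quadratic on $U_n$, with gradient $h_{U_1}\circ\dots\circ h_{U_n}$. Adding finitely many of the next terms preserves convexity, by Lemma A.2 and because convexity is a local property. Passing to the limit shows that every $\phi_n$ is convex.

Later terms are nonnegative and vanish on $K_{U_n}$. Hence $P_1(x)\in\partial\phi_m(x)$ for all $x\in K_{U_n}$ and $m\ge n$, which proves the claim. The same argument applies to the pairs $(Tx,P_3(x))$.

**Step 3: two trees of chains.** The first tree has the source balls as vertices, each attached to its grandparent, and the balls of $\mathcal U_1$ are attached to an extra root. At $U$ use the configuration
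$$K_U\sqcup\{c_{U'}:U'\text{ a grandchild of }U\}.$$
Apply $T$, and then apply $h_V$ on each child $V$ of $U$. By Lemmas A.7 and A.2 this is an $N$-chain with $N=k+32$. At the root, apply $T$ to the centres of $\mathcal U_1$; this is an $N$-chain by Lemma A.3. For a ball $U'$ with parent $V$, set
$$h_0^{U'}=h_{U'},\qquad h_N^{U'}=h_V\circ\tilde h_{U'}.$$
These send $c_{U'}$ and $Tc_{U'}$ to the first and last positions of the atom of $U'$. With these choices, $Z_0=P_1$ and $Z_N=P_2$ in Lemma A.8.

The second tree has the target balls as vertices, each attached to its grandparent. At $V$ use the configuration
$$K_V\sqcup\{c_{V'}:V'\text{ a grandchild of }V\}.$$
Fix $K_V$ and send $c_{V'}$ to $\tilde h_U(c_{V'})$, where $U$ is the parent of $V'$. Require $t_U$ to be so small that $\tilde h_U(\mathbb B)\subset U^\circ$. The balls $U^\circ$ are disjoint and miss $K_V$, so this is a bijection onto a configuration. By (A.9) and Lemma A.4 it is a $26$-chain. Set
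$$h_0^{V'}=h_{V'},\qquad h_{26}^{V'}=\tilde h_U\circ h_{V'}.$$
At the core point $Tx$, Lemma A.8 now has $Z_0=P_3(x)$ and $Z_{26}=P_2(x)$.

In both trees, place the intermediate configurations in $\mathbb B$ and choose the intermediate homotheties in any way allowed by Lemma A.8.

**Step 4: choice of ratios.** The bound that Lemma A.8 imposes on the ratio of a ball depends only on the chain at the preceding vertex of its tree. That chain involves only ratios from the preceding family. So the ratios can be chosen successively for $\mathcal U_1,\mathcal V_1,\mathcal U_2,\mathcal V_2,\dots$, and Lemma A.8 applies to both trees.

**Step 5: conclusion.** We have obtained a sequence of bounded Borel maps on $\bigcup_UK_U$,
$$\mathrm{id},\ P_1,\ \dots,\ P_2,\ \dots,\ P_3,\ T,$$
with $1+(k+32)+26+1=k+60$ steps. The joint range of any two consecutive maps is cyclically monotone.

Each map is bi-Lipschitz on each of the countably many cores, so it pushes $\mu$ to a measure in $\mathcal P_2^{ac}$. By Lemma B.1, each step is given a.e. by the Brenier map between the corresponding measures. Together with the two initial factors this gives $k+62$ factors, and proves Theorems 2.1 and 2.3. ∎

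### A.6 Proof of Theorem 2.2

At each small scale, a composition of fewer than $d$ gradients satisfies a linear differential constraint up to a quadratic error. We show that these errors are summable over scales, and construct a map that violates every such constraint by a non-summable amount.

**Step 1: the map.** Let $m=d^2$, and let $\mathcal E$ be the space of $d$-tuples $\ell$ of homogeneous real polynomials of degree $m$, with any norm. Choose disjoint translates $\Xi_1,\dots,\Xi_d$ of $\{0,\dots,m\}^d$ consisting of vectors with positive integer entries. Define $w:\mathbb R^d\to\mathbb R^d$ by
$$w_j(x)=\sum_{\xi\in\Xi_j}\cos2\pi\langle\xi,x\rangle.$$
A nonzero polynomial of degree $m$ cannot vanish on $\Xi_j$. So for $\ell\ne0$ the trigonometric polynomial $\sum_j\ell_j(\partial)w_j$ is nonzero, and it vanishes on no ball. By compactness there is $c>0$ such that, for every unit $\ell\in\mathcal E$ and every $b\in\mathbb R^d$, some $\varphi\in C_c^\infty(\mathbb B)$ satisfies
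$$\|\varphi\|_{C^{m+1}}\le1,\qquad\Big|\int\langle\ell(\partial)\varphi(h),w(b+h)\rangle\,dh\Big|\ge c.\tag{A.10}$$

Put $r_n=2^{-n^2}$ and
$$v(x)=\sum_{n\ge n_0}\frac{r_n}n\,w(x/r_n),$$
with $n_0$ so large that different terms have different frequencies. The series $\sum_nn^{-1}Dw(x/r_n)$ converges a.e. by the Rademacher–Menshov theorem. So its partial sums are uniformly bounded on a compact set $K_0\subset Q$ of positive measure. It follows that
$$|v(x')-v(x)|\le C|x'-x|\qquad(x\in K_0,\ x'\in\mathbb R^d).\tag{A.11}$$
Indeed, expand the terms with $r_n>|x'-x|$ to first order, with remainders $O(|x'-x|^2/r_n)$, and bound the other terms by $O(r_n)$.

For small $\delta>0$, Kirszbraun's theorem gives a map $T$ with $\operatorname{Lip}(T-\mathrm{id})\le\frac12$ and $T=\mathrm{id}+\delta v$ on $K_0$.

**Step 2: a square function.** Suppose $T$ has a Brenier factorisation of length $k\le d-1$. By Lemma B.2 and absolute continuity of the intermediate measures, there are $\phi_i\in C_c^2(\mathbb R^d)$ and a compact $K\subset K_0$ of positive measure with the following property. The maps
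$$z_0=\mathrm{id},\qquad z_i=\nabla\phi_i\circ z_{i-1}$$
have invertible derivatives on $K$, and $z_k=T$ on $K$. For $i\ge1$, $z_i$ is $C^1$ and constant outside a compact set.

For given $x$ and $n$, write
$$Z_i(h)=r_n^{-1}z_i(x+r_nh)=b_i+M_ih+\tilde Z_i(h),$$
where $b_i+M_ih$ is the $L^2(\mathbb B)$ projection of $Z_i$ onto affine maps. Then $\tilde Z_0=0$, and $M_i\to Dz_i(x)$ as $n\to\infty$. Fix $\chi\in C_c^\infty$ equal to one on $\mathbb B$, and put
$$e_n(x)=\sum_{i=1}^k\|\chi\tilde Z_i\|_{H^{1/2}}^2 .$$

The following estimate is of the type introduced by Dorronsoro (1985). If we subtract from $e^{\mathrm i\langle\xi,h\rangle}$ its affine projection and multiply by $\chi$, the squared $H^{1/2}$ norm is at most $C\min(|\xi|^4,|\xi|)$. Plancherel's theorem in $x$ therefore gives
$$\sum_n\int e_n(x)\,dx\le C\sum_{i=1}^k\int|\widehat{Dz_i}(\xi)|^2\sum_n\min\big(|r_n\xi|^2,|r_n\xi|^{-1}\big)\,d\xi<\infty.$$

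We also need the Marcinkiewicz integral (Stein, 1970, Chapter I). Put
$$e_n'(x)=r_n^{-d-1}\int_{B(x,r_n)}\operatorname{dist}(y,K)\,dy.$$
For $x\in K$, only points with $\operatorname{dist}(y,K)<r_n$ contribute. Since $t\sum_{r_n>t}r_n^{-1}\le2$, Fubini's theorem gives $\sum_n\int_Ke_n'<\infty$. Fix from now on a point $x\in K$ with
$$\sum_n\big(e_n(x)+e_n'(x)\big)<\infty.\tag{A.12}$$
Constants below may depend on $x$, but not on $n$.

**Step 3: the constraint.** Let $\zeta\in C_c^\infty(\mathbb B;\mathbb R^d)$ be divergence-free and orthogonal to all affine maps. The field $DZ_{i-1}^\top Z_i$ is the gradient of $r_n^{-2}\phi_i(r_nZ_{i-1})$. Hence
$$\int\langle(\zeta\cdot\nabla)Z_{i-1},Z_i\rangle=0.$$
Expand both factors into affine part and remainder. The product of the affine parts contributes zero. The product of the remainders contributes at most $C\|\zeta\|_{C^1}e_n(x)$, by the duality of $H^{1/2}$ and $H^{-1/2}$. Integrating one mixed term by parts, we obtain
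$$\Big|\int\langle M_{i-1}\zeta,Z_i\rangle-\int\langle M_i\zeta,Z_{i-1}\rangle\Big|\le C\|\zeta\|_{C^1}\,e_n(x).\tag{A.13}$$

For large $n$, define the uniformly bounded matrices
$$G_k=M_{k-1}^{-1},\qquad G_i=M_{i-1}^{-1}M_{i+1}G_{i+1}\quad(1\le i<k).$$
The identities $\langle\xi,G_i\ell(\xi)\rangle\equiv0$, $1\le i\le k$, impose at most $k\binom{m+d}{d-1}$ linear conditions on $\ell$. This is less than $\dim\mathcal E=d\binom{m+d-1}{d-1}$, because $(d-1)(m+d)<d(m+1)$. Choose a unit solution $\ell$, and take $\varphi$ from (A.10) with $b=x/r_n$.

Put $\zeta=\ell(\partial)\varphi$. Each $G_i\zeta$ is divergence-free, and it is orthogonal to affine maps since $m\ge2$. Apply (A.13) at index $i$ to $G_i\zeta$. The linear terms telescope, because $M_{i-1}G_i=M_{i+1}G_{i+1}$ and $Z_0$ is affine. We are left with
$$\Big|\int\langle\zeta,Z_k\rangle\Big|\le Ce_n(x).\tag{A.14}$$

**Step 4: conclusion.** By (A.11), $|z_k-\mathrm{id}-\delta v|\le C\operatorname{dist}(\cdot,K)$. Also, uniformly for $h\in\mathbb B$,
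$$r_n^{-1}v(x+r_nh)=\tfrac1n\,w(x/r_n+h)+\text{an affine map}+O(2^{-n}).$$
Combining these facts with (A.10) and (A.14) gives
$$\frac{c\,\delta}n\le C\big(e_n(x)+e_n'(x)+2^{-n}\big)$$
for all large $n$. This contradicts (A.12). ∎

### A.7 Multivariate ranks

*Proof of Corollary 3.1.* Every $\pi\in\mathcal H_\nu$ is a composition of Brenier maps, hence an almost diffeomorphism. Conversely, if $\pi$ is a $\nu$-preserving almost diffeomorphism, then $\pi\circ F_\mu$ is an almost diffeomorphism from $\mu$ to $\nu$. Factorise it by Theorem 2.1. The final law is $\nu$, and $F_\nu=\mathrm{id}$, so the induced rearrangement is $\pi$. ∎

*Proof of Corollary 3.2.* Let $A\in SL_d(\mathbb Z)$ have no eigenvalue of modulus one. The map $x\mapsto Ax\bmod1$ is a mixing, volume-preserving almost diffeomorphism of the unit cube. Conjugating it by the Brenier map from the cube to $\nu$ gives a mixing element $\pi$ of $\mathcal H_\nu$. Its $n$-fold product is ergodic for $\nu^{\otimes n}$, so an invariant function is a.s. constant. ∎

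## Appendix B: Auxiliary results

**Lemma B.1 (Brenier, 1991; McCann, 1995).** *Measures $\mu,\nu\in\mathcal P_2^{ac}$ have exactly one coupling concentrated on a cyclically monotone set. It equals $(\mathrm{id},\nabla\phi)\#\mu$ for a lower semicontinuous convex function $\phi$. The Brenier map from $\nu$ to $\mu$ is $\nabla\phi^*$, and the two maps are a.e. inverse to each other.*

**Lemma B.2 (Differentiability of convex functions).** *Let $\phi$ be convex, and let $\Omega$ be the interior of its domain.*

1. *The gradient of $\phi$ is continuous on the set where it exists (Rockafellar, 1970, Theorem 25.5).*
2. *For a.e. $x\in\Omega$ there is a symmetric matrix $D^2\phi(x)$ with $\partial\phi(x')=\nabla\phi(x)+D^2\phi(x)(x'-x)+o(|x'-x|)$ (Alexandrov's theorem; Villani, 2009, Theorem 14.25).*
3. *In the setting of Lemma B.1, $D^2\phi$ is positive definite $\mu$-a.e. (McCann, 1997, Theorem 4.4).*
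4. *For compact $K\subset\Omega$ and $\varepsilon>0$, some function in $C_c^2(\mathbb R^d)$ agrees with $\phi$, together with its first two derivatives, on $K$ outside a set of measure less than $\varepsilon$ (Alberti, 1994).*

**Lemma B.3 (Ballantine, 1968).** *Every real square matrix with positive determinant is a product of five real symmetric positive definite matrices.*
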